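# A short proof of nonconvergence for two-site population Lloyd iteration in dimensions three and higher

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n\ge3$, a recent manuscript gives a smooth, positively curved, symmetric body near the ball, and two smooth log-concave densities, for which one antipodal orbit of two-site Lloyd iteration has cluster set homeomorphic to $\mathbb{RP}^{n-2}$. We give a simpler, self-contained proof in which no orbit is prescribed. The first absolute projection moment of the source is defined by one explicit series. On each of a sequence of belts near the equator, the update has an elementary formula. A cotangent inequality then forces any orbit crossing the belt to come near a chosen axis. For the three sources constructed here, the conclusion holds from every antipodal start whose axis is neither equatorial nor polar.

## 1 The problem and the theorem

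Fix a probability law on $\mathbb R^n$, the *source*, and two distinct sites. An ordinary Lloyd step splits space according to the nearer site and replaces the sites by the means of the two cells. An equal-mass step takes a quadratic-cost optimal coupling of the source with masses $1/2$ at the sites, and replaces each site by the mean of the mass sent to it.

Pairs are unordered and are compared in the Hausdorff metric. A pair is *stationary* if a step leaves it unchanged. The *cluster set* of an orbit is its set of subsequential limits. We call $\{x_n=0\}$ the equatorial hyperplane and $\mathbb Re_n$ the polar axis.

**Theorem 1.** *Let $n\ge3$, $M\ge0$ and $\varepsilon>0$. There are three even sources on $\mathbb R^n$ of the following kinds.*

*(a) The uniform law on a centrally symmetric compact body $K$ with nonempty interior, $C^\infty$ boundary and strictly positive principal curvatures, whose radial function is within $\varepsilon$ of $1$ in $C^M(\mathbb S^{n-1})$.*

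*(b) A smooth positive density $\rho$ with mean zero, covariance $I$ and $-D^2\log\rho\succeq I/2$, equal to the standard Gaussian density outside $1<|x|<2$.*

*(c) A log-concave density that is smooth on $\mathbb R^n$, positive for $|x|<3$ and zero elsewhere.*

*The three have the same normalized update at every nonzero antipodal input, and each has a constant $c>0$ with the following property. Let $x_0$ lie outside both the equatorial hyperplane and the polar axis. From $\{x_0,-x_0\}$, ordinary and equal-mass iteration produce the same sequence. Its sites span $\mathbb R^n$, and its cluster set is exactly*
$$\big\{\{-c(w,0),\,c(w,0)\}:w\in\mathbb S^{n-2}\big\}.\tag{1}$$
*This set is homeomorphic to $\mathbb{RP}^{n-2}$ and consists of stationary pairs. In case (a), every updated site is interior to $K$.*

Choosing one such $x_0$ inside $K$ gives every assertion of the main theorem of [4], which provides a single starting pair. Here the admissible $x_0$ form an open set of full measure.

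### Relation to earlier work

Portales, Cazelles and Pauwels prove that both iterations converge for compactly supported, globally subanalytic densities, assuming convex support for the ordinary rule [7, Thms. 2.3 and 2.5]. The manuscript [4] shows that smoothness cannot replace subanalyticity.

The proof in [4] fixes the orbit first. It builds a smooth curve with dense tails and a successor map along that curve. It then integrates a potential with the required gradient on the curve, proves that the potential is flat jointly in position and a small parameter, and checks that the discrete samples remain dense. Its moment function depends nonlinearly on the parameter, and is realized using continuity of the inverse cosine transform. None of these steps is needed below.

We do keep the reduction of [4] to a directional moment, its radial correction with three prescribed moments, and its closing remarks on the span and topology of the cluster set. All are proved again here. The polar formula for the moment of a body is in Petty [6]. Solving the cosine transform by Fourier analysis is classical [3, 8], and [4] reports using a Fourier right inverse in its Lean formalization.

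Smooth gradient flows with a circle of limit points appear in [5, pp. 13–14] and [1]. Siefring [9, Thm. 4.1] gives a flow on a cylinder in which every nonconstant trajectory has such a limit set. Bolte and Pauwels [2] build planar counterexamples in convex optimization from infinitely many nested layers. These works are precedents for treating all orbits at once and for working layer by layer, but we use no result from them.

**The idea of the proof.** We make every admissible orbit descend toward the equator through belts that are longer and longer on a logarithmic scale. Inside the $k$th belt, a step lowers the logarithm of the height by at most $4\beta_k$, for a small number $\beta_k$. The same step raises the cotangent of the horizontal angle to a target direction by at least $\beta_k/2$. The cotangent therefore gains a large amount during the crossing, so it is either very negative on entry or very positive on exit. Either way the orbit has come close to the target *axis*, which is all that matters for unordered pairs. We never need to know where the orbit enters a belt.

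## 2 From a function on the sphere to three sources

Let $X$ have an even density with finite second moment, and put $H(x)=\mathbb E|\langle x,X\rangle|$. For a unit vector $u$ and $r>0$, the cells of $\pm ru$ are the two half-spaces bounded by $u^\perp$, each of mass $1/2$. The nearest-site assignment thus has the masses required by the equal-mass rule. Off a null hyperplane it is the unique pointwise minimizer of the cost, so it is the only optimal coupling. Both rules therefore give the new sites $\pm m(u)$, where
$$m(u)=\mathbb E\big[X\operatorname{sign}\langle u,X\rangle\big]=\nabla H(u)=H(u)u+\nabla_SH(u).\tag{2}$$
The middle equality is dominated convergence. The last is homogeneity, with $\nabla_S$ the gradient on the sphere. In particular, the normalized update $T(u)=m(u)/|m(u)|$ is unchanged when $H$ is multiplied by a positive constant.

**Lemma 2.** *Let $F$ be a smooth even function on $\mathbb S^{n-1}$, and fix $M$ and $\varepsilon$. For all sufficiently small $\delta>0$ there are even sources of kinds (a), (b) and (c), each satisfying $H=c(1-\delta F)$ on the sphere for its own $c>0$. In case (a), $m(u)$ is interior to $K$ for every $u$.*

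*Proof.* Put $A=\int_{\mathbb S^{n-1}}|\langle u,v\rangle|\,dS(v)$, which does not depend on the unit vector $u$. Choose a real $\eta\in C_c^\infty((0,\infty))$ with $\int\eta(s)s^{-2}ds=\pi A/2$. Let $\sigma$ be the real, even Schwartz function with
$$\int e^{-i\langle\omega,x\rangle}\sigma(x)\,dx=\eta(|\omega|)F(\omega/|\omega|).$$
Then $\int\sigma=0$. The identity $|t|=\frac2\pi\int_0^\infty(1-\cos st)s^{-2}ds$ and Fubini's theorem give
$$\int|\langle u,x\rangle|\,\sigma(x)\,dx=-AF(u).$$
The function $q(v)=\int_0^\infty r^n\sigma(rv)\,dr$ is smooth and even on the sphere. By polar integration, any even probability density $\rho$ satisfying
$$\int_0^\infty r^n\rho(rv)\,dr=\kappa\,(1+\delta q(v)),\qquad \kappa>0,\tag{3}$$
has $H=\kappa A(1-\delta F)$ on the sphere. It remains to arrange (3).

For (a), let $K$ have radial function $R=(1+\delta q)^{1/(n+1)}$. Then (3) holds with $\kappa^{-1}=(n+1)\operatorname{vol}K$. As $\delta\to0$ we have $R\to1$ in every $C^\ell$, so the principal curvatures tend uniformly to $1$. Also $|m(u)|\le\mathbb E|X|\to n/(n+1)$ while $\min R\to1$. Hence $m(u)$ is interior for small $\delta$.

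For (b), let $\rho_0$ be the standard Gaussian density. For (c), let $\rho_0$ be the probability density proportional to $\exp(-1/(9-|x|^2))$ on $|x|<3$ and zero elsewhere. On the sets where they are positive, these satisfy $-D^2\log\rho_0\succeq I$ and $-D^2\log\rho_0\succeq\frac2{81}I$, respectively. Since $r^{n-1},r^n,r^{n+1}$ are linearly independent on $(1,2)$, some $b\in C_c^\infty((1,2))$ has integrals $0,1,0$ against them. Set
$$\rho(x)=\rho_0(x)+\delta\kappa\,b(|x|)\,q(x/|x|),\qquad\kappa=\int_0^\infty r^n\rho_0(re_1)\,dr.$$
The middle integral gives (3). The other two preserve the total mass and the second moments, and evenness gives mean zero. The correction is $O(\delta)$ in $C^2$ and is supported in a compact shell on which $\rho_0$ is positive. For small $\delta$, it therefore preserves positivity and at least half of each Hessian bound. In case (c) the positivity set is convex, so $\rho$ is log-concave on all of $\mathbb R^n$. □

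## 3 Belts that bring an orbit near every equatorial axis

*Proof of Theorem 1.* Write points of the sphere as $u=(y,z)$ with $y\in\mathbb R^{n-1}$, and put $\xi=y/|y|$ away from the poles. Fix a dense sequence $(w_k)_{k\ge1}$ in $\mathbb S^{n-2}$. As $n\ge3$, every point of $\mathbb S^{n-2}$ is the limit of a subsequence. Fix a smooth nondecreasing $\psi$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to $1$ on $[1,\infty)$. For $z>0$ define
$$F(u)=\sum_{k\ge1}e^{-k^3}\,\psi(k^2+\log z)\,g_k(u),\qquad g_k(u)=3-\psi(2|y|)\big(2|y|+\langle y,w_k\rangle\big).\tag{4}$$
Extend $F$ evenly, with value zero on the equator.

The factor $\psi(2|y|)$ serves only to make $g_k$ smooth at the pole. The product $\psi(k^2+\log z)g_k$ vanishes for $z\le e^{-k^2}$, so its even extension is smooth, with $C^\ell$ norm $O_\ell(e^{\ell k^2})$. The series thus converges in every $C^\ell$. Consequently $F$ is smooth, and $F$ and $\nabla_SF$ vanish on the equator.

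Put $h=1-\delta F$ and take the sources of Lemma 2. By (2), all three have the direction map
$$T(u)=\frac{hu+\nabla_Sh}{|hu+\nabla_Sh|}.$$
Replacing $x_0$ by $-x_0$ if necessary, we may assume that $u_0=x_0/|x_0|$ has height $0<z_0<1$. Write $u_j=(y_j,z_j)=T^j(u_0)$.

**The orbit descends to the equator.** With $r=|y|=\sqrt{1-z^2}$ we have
$$g_k=3-r\psi(2r)\big(2+\langle\xi,w_k\rangle\big).$$
So $g_k\ge0$, and at fixed $\xi$ its $z$-derivative is positive for $0<z<1$. The factors $\psi(k^2+\log z)$ are nonnegative and nondecreasing in $z$, and are positive for large $k$. Hence $\partial_zF>0$ for $0<z<1$.

The last coordinate of $\nabla_Sh$ is $-\delta(1-z^2)\partial_zF$, so the last coordinate of $hu+\nabla_Sh$ is less than $hz$. Since $\nabla_SF$ vanishes on the equator, $|\nabla_SF|\le Cz$. Fix $\delta$ so small that, at every such $u$, this coordinate is at least $3z/4$ and $0<h\le|hu+\nabla_Sh|\le3/2$. Then
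$$z_j/2\le z_{j+1}<z_j.\tag{5}$$
If the heights had a positive limit, $T$ would preserve the height of a cluster point with $0<z<1$, contrary to the strict inequality just proved. Thus $t_j=-\log z_j$ increases to infinity, in steps smaller than $1$.

**Crossing a belt.** For $k\ge2$, the $k$th belt is the open set
$$(k-1)^2<-\log z<k^2-1.$$
There $|y|>1/2$, and $\psi(i^2+\log z)$ equals $0$ for $i<k$ and $1$ for $i\ge k$. Define $\beta=\beta_k$ and $v=v_k$ by
$$\beta=\delta\sum_{i\ge k}e^{-i^3},\qquad\beta v=\delta\sum_{i\ge k}e^{-i^3}w_i.$$
Then $|v_k|\le1$, $\beta_k\to0$ and $|v_k-w_k|\to0$. Take $k$ so large that $\beta\le1/12$, $|v|\ge1/2$ and $t_0\le(k-1)^2$.

On the cone over the belt, the degree-one homogeneous extension of $h$ at $x=(y,z)$ is $(1-3\beta)|x|+2\beta|y|+\beta\langle y,v\rangle$. Taking its gradient gives
$$hu+\nabla_Sh=(1-3\beta)u+\beta\,(2\xi+v,\,0).\tag{6}$$
This vector has length at most $1$. If $u_j$ is in the belt, it follows that $z_{j+1}\ge(1-3\beta)z_j$, and so
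$$t_{j+1}-t_j\le4\beta.\tag{7}$$
The horizontal part of (6) is $\alpha\xi+\beta v$, with $\alpha=(1-3\beta)|y|+2\beta\in(0,1]$. Let $\theta_j$ be the angle between $\xi_j$ and $v$. If $u_j$ is in the belt and $0<\theta_j<\pi$, then
$$\cot\theta_{j+1}=\frac{\alpha\cos\theta_j+\beta|v|}{\alpha\sin\theta_j}\ge\cot\theta_j+\frac\beta2.\tag{8}$$

Let $p$ be the first index with $t_p>(k-1)^2$, and $p'$ the first with $t_{p'}\ge k^2-1$. Then $u_j$ is in the belt for $p\le j<p'$. Also $t_{p'}-t_p>2k-3$, because the steps are smaller than $1$. Either some $\theta_j$ with $p\le j\le p'$ equals $0$ or $\pi$, or summing (7) and (8) yields
$$\cot\theta_{p'}-\cot\theta_p\ge\frac{t_{p'}-t_p}{8}>\frac{2k-3}{8}.$$
In the latter case, one of the two cotangents has absolute value greater than $(2k-3)/16$. In both cases there is an index $j(k)\ge p$ at which the lines $\mathbb R\xi_{j(k)}$ and $\mathbb Rv_k$ make an angle $O(1/k)$.

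**The cluster set.** As $k\to\infty$, we have $j(k)\to\infty$, $z_{j(k)}\to0$ and $v_k-w_k\to0$. Given $w\in\mathbb S^{n-2}$, pass to a subsequence along which $w_k\to w$. This shows that $(w,0)$ or $(-w,0)$ is a cluster point of $(u_j)$. Conversely, every cluster point of $(u_j)$ is equatorial.

Under either rule, the pair after $j+1$ steps is $\{\pm m(u_j)\}$. The map $m=c(hu+\nabla_Sh)$ is continuous and equals $cu$ on the equator. Hence the cluster set is exactly (1), and its members are stationary.

The continuous map $w\mapsto\{\pm c(w,0)\}$ identifies only antipodal points. By compactness it induces a homeomorphism of $\mathbb{RP}^{n-2}$ onto (1). The linear span of the sites is closed, so it contains the equatorial hyperplane. It also contains $x_0$, and is therefore $\mathbb R^n$. Interiority in case (a) is part of Lemma 2. □

## 4 The remaining symmetric starts

The restriction on $x_0$ is exact for these sources. The gradient of $F$ vanishes on the equator. It also vanishes at the poles, where both $z$ and every $g_k$ are critical. By (2), an antipodal orbit starting on an equatorial axis or on the polar axis is constant after one step. Together with Theorem 1, this determines the cluster set of every antipodal orbit. We make no claim about other initial pairs.

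The convergence result for antipodal starts in dimensions one and two [4, Thm. 3] is a separate statement, which is neither used nor reproved here.

## 5 Verification

Beyond calculus and elementary topology, the proof uses only Fubini's theorem, dominated convergence and Fourier inversion for Schwartz functions. It has not been formalized, and the Lean development described in [4] concerns a different construction.

## Use of artificial intelligence

Claude, an AI model made by Anthropic, found and wrote this proof in response to a request to simplify the main theorem of [4]. It has not been independently reviewed.
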